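# The Maximal Rewritable and Decidable Structural Fragments of Disjunctive Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classes of existential rules are defined one rule at a time, by prescribing how atoms may share variables. We call such a class a *structural fragment* if it ignores predicate names, does not count variables, and is closed under certain elementary simplifications. Linear, guarded, frontier-guarded and Datalog rules are examples, as are the connected linear and connected domain restricted rules of Matos Alfonso and Stamou. We classify all structural fragments of equality-free disjunctive existential rules, with arbitrary arities and heads. Exactly four are maximal for UCQ-rewritability. Each requires disconnected disjunction, and they are the two connected classes just mentioned, a variant of the joinless rules, and a new class of *connected frontier restricted* rules. These four and exactly three others are maximal for decidability of UCQ entailment. Every decidable structural fragment that is not rewritable is PTIME-complete or coNP-complete in data complexity.

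## 1 Introduction

Query rewriting compiles a set of rules into the query, so that the result can be evaluated directly on the data. A finite set of rules is a *finite unification set* (*fus*) if every union of conjunctive queries (UCQ) can be compiled into another UCQ. Both this property and query entailment itself are undecidable in general [1]. Much research has therefore gone into syntactic conditions that guarantee rewritability, or at least decidability.

Matos Alfonso and Stamou [13] found two such conditions by looking at the connected components of rule bodies: *connected domain restricted* rules (*cdr*) and *connected linear* rules (*clr*). They also showed that both classes tolerate *disconnected disjunction*. Their work raises two questions. Can these classes be enlarged by conditions of the same kind? How many further classes remain to be found?

We answer both questions for *structural fragments* (Definition 1). Roughly, these are the classes whose membership test examines a single rule, depends only on how its atoms share variables, cannot distinguish a variable from a tuple of variables, and survives simplification of the rule. Theorem 14 shows that every structural fragment of equality-free rules falls into exactly one of three cases.

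1. It lies in one of four classes, *cdr*, *clr*, *cjl* or *cfr*, all with disconnected disjunction. Then each of its finite subsets is a *fus*.
2. It lies in none of these, but in one of three further classes, *dat*, *pf* or *cg*. Then entailment is decidable, but not always by rewriting. The data complexity is PTIME-complete if all disjunction is disconnected, and coNP-complete otherwise.
3. It lies in none of the seven. Then entailment is undecidable for some fixed finite subset and some fixed UCQ.

In particular, the two classes of [13] are optimal: every strictly larger structural fragment is undecidable. The class *cfr* of connected frontier restricted rules is, as far as we know, new. The components of its rewritings can grow without bound, so we prove its rewritability with a different invariant.

**Related Work.** The closest work besides [13] is that of Baget et al. [1], who organize the decidable classes around finite chase, bounded treewidth and rewriting, and prove that various unions of decidable classes are undecidable. Further incompatibilities are known between guardedness and cross products [5], and between stickiness and disjunction [14]. Leclère et al. [11] show that a single nonrecursive disjunctive rule can prevent rewritability, and Calvanese et al. [8] locate the limits of rewritability for description logics. These results concern particular languages or combinations. Our theorem ranges over all languages with given closure properties, in the spirit of Schaefer's theorem [16].

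Several of our upper bounds are known or follow readily from known results. Joinless rules are sticky and hence rewritable [7], and the class *cg* rests on the theory of guarded and clique-guarded negation [3, 4]. The closest predecessor of *cfr* is the class of multi-linear rules [6], which it strictly contains. Our main contributions are the class *cfr* and the proof that the list of seven classes is exhaustive.

**Paper Structure.** Section 2 defines structural fragments and the seven classes. Section 3 proves rewritability of the first four. Section 4 treats the remaining three, establishes the lower bounds and derives the classification. Section 5 discusses its scope, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Set Formulas and Connected Components

Terms are variables or constants. There is no equality, and nullary predicates are allowed. As in [13], commas denote conjunction and $[F_1,\dots,F_m]$ denotes disjunction. A *conjunctive query* (CQ) is an existentially closed conjunction of atoms. A UCQ is a finite disjunction of CQs.

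Two variables of a conjunction are *adjacent* if they occur in a common atom. The *components* of the conjunction are the maximal sets of atoms that are connected through shared variables. A ground atom is a component by itself.

A CQ is equivalent to the conjunction of its components, and equivalent components need not be repeated. This gives the following observation from [13].

**Lemma 1.** *If the components of a collection of CQs fall into finitely many equivalence classes, then so do the CQs. Over finitely many predicates and constants, this holds whenever the components have boundedly many variables or boundedly many atoms.*

### 2.2 Disjunctive Existential Rules Framework

A *rule* has the form $B\to[H_1,\dots,H_m]$, where the body $B$ and the disjuncts $H_i$ are conjunctions of atoms. The variables of $B$ are *universal*. All others are *existential*, and we assume that different disjuncts share no existential variable. The rule is an *existential rule* if $m=1$ and a *constraint* if $m=0$.

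A universal variable that occurs in the head is a *frontier* variable. Adjacency and components of a rule always refer to its body. A component is *active* if it contains a frontier variable. A head atom is *existential* if it contains an existential variable. The *anchors* of a disjunct are the universal variables of its existential atoms.

A *database* $\mathcal D$ is a finite set of ground atoms. The entailment problem asks whether $\mathcal R,\mathcal D\models\mathcal Q$, for a finite rule set $\mathcal R$ and a UCQ $\mathcal Q$, over finite and infinite models. The set $\mathcal R$ is a *fus* if for each $\mathcal Q$ there is a UCQ $\mathcal Q'$ such that, for all $\mathcal D$,
$$\mathcal R,\mathcal D\models\mathcal Q\quad\text{iff}\quad\mathcal D\models\mathcal Q'.$$
A class of rules is *rewritable* if all its finite subsets are *fus*. Its data complexity is *complete* for a complexity class if every fixed pair $\mathcal R,\mathcal Q$ gives a problem in that class and some pair gives a hard one.

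We use the *chase* in the usual way. Starting from $\mathcal D$, it fairly processes each match of a rule body and adds one disjunct, with fresh nulls for the existential variables. If $\mathcal R,\mathcal D\not\models\mathcal Q$, some choice of disjuncts produces a countermodel. For existential rules there is no choice, and the chase satisfies exactly the entailed UCQs.

### 2.3 Structural Fragments

**Definition 1 (Structural fragment).** A class of rules is a *structural fragment* if it is closed under the following operations. In each operation, the predicates of the resulting atoms may be chosen freely, subject to arity.

1. Change predicates or permute the arguments of an atom. Delete from an atom a constant or a repeated occurrence of a variable. Repeat an argument of a head atom.
2. Replace a variable, at all its occurrences, by a tuple of $k\ge0$ distinct fresh variables. For $k=0$ this deletes the variable.
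3. Delete one of several disjuncts, one of several atoms of a disjunct, or a body atom whose variables all occur in one other body atom.
4. Identify two existential variables of the same disjunct.

**Example 1.** The linear, multi-linear, guarded, frontier-guarded, Datalog, disconnected and domain restricted rules are structural fragments, with or without disjunction. So are the joinless rules, whose bodies repeat no variable. Unions and intersections of structural fragments are structural fragments.

The classification depends on ten features of a rule. A class *has* a feature if one of its rules does.

| Feature | Meaning |
|---|---|
| Pr (projection) | A head atom contains $X$ but not $Y$, for some adjacent $X,Y$. |
| Cr (cross product) | A head atom contains two nonadjacent universal variables. |
| Eq (equality test) | Some variable has two occurrences in an active component. |
| Co (conjunction) | An active component has at least two atoms. |
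| Sj (semijoin) | An atom of a component misses a frontier variable of that component. |
| Ex (existential) | A disjunct has an anchor. |
| Ch (chain) | An existential atom misses an anchor of its disjunct. |
| L2, L3 (links) | A disjunct has two, respectively three, pairwise nonadjacent anchors. |
| Or (disjunction) | A component shares variables with two disjuncts. |

The absence of Or is the *disconnected disjunction* of [13].

**Definition 2 (The seven classes).** Each class consists of all rules that have none of the listed features.

| Class | Name | Forbidden features |
|---|---|---|
| *cdr* | connected domain restricted | Pr, Or |
| *clr* | connected linear | Co, Cr, Or |
| *cjl* | connected joinless | Eq, Or |
| *cfr* | connected frontier restricted | Sj, Cr, L3, Or |
| *dat* | Datalog with unanchored existential atoms | Ex |
| *pf* | projection-free | Pr, Ch |
| *cg* | clique-frontier-guarded | Cr, L2 |

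By connectivity, Pr is absent exactly when each head atom contains all or none of the variables of each component. Co and Cr are both absent exactly when active components are single atoms and no head atom meets two of them. Thus *cdr* and *clr* are the classes of [13], taken with disconnected disjunction.

**Lemma 2.** *The seven classes are structural fragments, and none contains another.*

*Proof.* No operation changes adjacency between surviving universal variables, merges components, adds body occurrences of a variable, or makes a head atom existential. The copies of a variable created by operation 2 occur in the same atoms as the original. Hence a witness for a feature in the resulting rule yields a witness in the original rule.

For incomparability, consider the rules
$$\begin{array}{ll}
r_1:\ a(X,Y)\to b(X), & r_5:\ a(X),b(X)\to c(X),\\
r_2:\ a(X)\to b(X,Z), & r_6:\ a(X),a(Y)\to b(X,Z),b(Y,Z),\\
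r_3:\ a(X),b(Y)\to c(X,Y), & r_7:\ a(X),a(Y),a(W)\to b(X,Z),b(Y,Z),b(W,Z),\\
r_4:\ a(X,X)\to b(X), & r_8:\ a(X)\to[b(X),c(X)].
\end{array}$$
In the order of Definition 2, the classes omit exactly the rules with indices $\{1,8\}$, $\{3,5,8\}$, $\{4,5,8\}$, $\{3,7,8\}$, $\{2,6,7\}$, $\{1,6,7\}$ and $\{3,6,7\}$. None of these sets contains another. ∎

## 3 Rewritability

We first eliminate disconnected disjunction and fix a rewriting step. For each of the four rewritable classes, we then give a quantity that stays bounded under this step.

### 3.1 Rewriting Steps and Disconnected Disjunction

A *selection* of $\mathcal R$ is obtained by discarding the constraints and keeping one disjunct of every other rule. If $\mathcal R$ lies in a structural fragment, so do its selections.

**Lemma 3.** *Suppose $\mathcal R$ does not have Or. Let $\mathcal Q^+$ be $\mathcal Q$ with the bodies of the constraints added as disjuncts. Then $\mathcal R,\mathcal D\models\mathcal Q$ iff $\mathcal S,\mathcal D\models\mathcal Q^+$ for every selection $\mathcal S$. In particular, $\mathcal R$ is a fus if all its selections are.*

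*Proof.* We claim that a model of $B\to[H_1,\dots,H_m]$, with $m\ge1$, satisfies one of the rules $B\to H_i$. Otherwise, for each $i$, choose a match $g_i$ of $B$ that does not extend to $H_i$. Use $g_i$ on the components that meet $H_i$, and $g_1$ on the inactive components. As Or is absent, this defines a match of $B$. It extends to no disjunct, a contradiction.

So $\mathcal R$ without its constraints is equivalent to the disjunction of its selections. The first statement follows. The second holds because a finite conjunction of UCQs is equivalent to a UCQ. ∎

We use the single-piece rewriting step of König et al. [10]. It is convenient to treat CQs as multisets, so that duplicate atoms are kept.

**Definition 3 (Rewriting step).** Let $Q$ be a CQ and $B\to H$ an existential rule with fresh variables. Choose a nonempty $\Pi\subseteq Q$, a map $\varphi:\Pi\to H$, and a most general unifier $\theta$ of the equations $\alpha=\varphi(\alpha)$, for $\alpha\in\Pi$. Terms at corresponding positions of $\alpha$ and $\varphi(\alpha)$ *face* each other. A variable of $Q$ is *erased* if it faces an existential variable. We require that

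1. no constant faces an existential variable;
2. each erased variable occurs only in $\Pi$ and always faces the same existential variable;
3. $\Pi$ is a single atom or is connected through erased variables.

The result of the step is $((Q\setminus\Pi),B)\theta$. A *rewriting* of $Q$ is the result of finitely many steps.

**Lemma 4 ([10]).** *For existential rules $\mathcal R$, we have $\mathcal R,\mathcal D\models Q$ iff $\mathcal D$ satisfies some rewriting of $Q$.*

*Proof.* A match of the result of a step extends, after one rule application, to a match of $Q$, by conditions 1 and 2.

Conversely, let $h$ map $Q$ into a finite stage of the chase, and let $\alpha$ be an atom whose image is new at this stage. Obtain $\Pi$ by closing $\{\alpha\}$ under sharing a variable that $h$ sends to a null of this stage. Let $\varphi$ choose head atoms that produced the images. This is a rewriting step. Its result maps into the same stage with fewer atoms sent to new facts. Induction on the stage and on this number completes the proof. ∎

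It therefore suffices to show that the rewritings of each CQ fall into finitely many equivalence classes.

Call a component of $B$ *touched* if one of its variables occurs in $\varphi(\Pi)$. Untouched components enter the result as separate components with fresh variables. The set $\Pi$ lies in one component $K$ of $Q$. The step replaces $K$ by
$$K'=((K\setminus\Pi),\ \text{touched components})\theta$$
and leaves the other components of $Q$ unchanged.

### 3.2 Existing Rewritable Fragments

The next theorem is due to [13] for *cdr* and *clr*. For joinless existential rules it follows from [7]. We give a common proof.

**Theorem 5.** *The classes cdr, clr and cjl are rewritable.*

*Proof.* By Lemma 3 we consider only existential rules. By Lemmas 1 and 4 it suffices to bound the components of the rewritings of a CQ.

For *cdr*, every variable of a touched component occurs in $\varphi(\Pi)$ and is thus unified with a term of $\Pi$. Hence $K'$ has no more variables than $K$.

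For *clr*, each atom of $\varphi(\Pi)$ meets at most one component, and this component is a single atom. Hence $K'$ has no more atoms than $K$.

For *cjl*, define the *excess* of a conjunction as its number of variable occurrences minus its number of variables. Excess is nonnegative and additive over components. A component with $n$ atoms has excess at least $n-1$. It therefore suffices to show that the excess of $K'$ is at most that of $K$.

Consider a class of terms identified by $\theta$ that consists of $p\ge1$ query variables and $q\ge1$ frontier variables. Suppose its query variables have $e$ occurrences in $\Pi$ and $o$ outside $\Pi$. The facing relation connects the class, so $e\ge p+q-1$. The class contributes $o+e-p$ to the excess of $K$. Each frontier variable occurs once in $B$, so the class contributes $o+q-1\le o+e-p$ to the excess of $K'$.

Classes containing a constant or an existential variable contribute nothing to $K'$. Variables of $K$ that do not occur in $\Pi$ keep their contribution. The remaining variables of the touched components occur only once. ∎

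### 3.3 Expanding the Existing Fragments

By Definition 2, an existential rule is *connected frontier restricted* exactly when

- every body atom contains all frontier variables of its component;
- every head atom meets at most one component;
- the existential atoms together meet at most two components.

**Example 2.** Suppose that a case is opened with every committee chair whenever someone reviews their own paper:
$$\begin{aligned}
&\mathit{author}(X,P),\mathit{reviewer}(X,P),\mathit{member}(Y,C),\mathit{chair}(Y,C)\\
&\qquad\to\mathit{case}(Z),\mathit{subject}(Z,X,P),\mathit{judge}(Z,Y).
\end{aligned}$$
This rule belongs to *cfr* and to none of the other six classes.

Already the *cfr* rule $a(X),r(X,Y)\to a(X)$ produces rewritings with arbitrarily large components. We will instead measure how the variables of a query overlap.

Two sets *cross* if they intersect and neither contains the other. Let $\mathcal G$ be a finite family of distinct nonempty sets. Its *overlap classes* are the connected components of the crossing relation, and $\omega(\mathcal G)$ is the largest size of an overlap class. A *block* of $\mathcal G$ is the union of a nonempty subfamily whose intersection graph is connected.

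**Lemma 6.** *Every block $U$ of $\mathcal G$ is a union of members $A_1,\dots,A_s$ of one overlap class, such that any set crossing $U$ crosses some $A_i$. The family of all blocks has overlap classes of size at most $2^{\omega(\mathcal G)}$.*

*Proof.* Take the maximal members of a subfamily that defines $U$. Their intersection graph is connected, and any two of them that intersect cross. So they lie in one overlap class.

Suppose $C$ crosses $U$ but no $A_i$. Since $C\not\subseteq U$, each $A_i$ that meets $C$ is contained in $C$. Connectivity gives $U\subseteq C$, a contradiction.

Fix such a representation for each block. If two blocks cross, applying the preceding property twice shows that their representations lie in the same overlap class of $\mathcal G$. That class has at most $2^{\omega(\mathcal G)}$ unions. ∎

**Definition 4 (Overlap width).** For a variable $V$ of a CQ, let $\mathit{at}(V)$ be the set of atoms containing $V$, with duplicate atoms counted as distinct. The CQ has *overlap width at most $k$* if there is a family $\mathcal G$ of sets of its atoms such that $\omega(\mathcal G)\le k$ and every $\mathit{at}(V)$ is a block of $\mathcal G$.

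The next proof follows the finiteness argument for structures of bounded tree-depth [15].

**Lemma 7.** *Over finitely many predicates and constants, the CQs of overlap width at most $k$ fall into finitely many equivalence classes.*

*Proof.* By Lemma 6, the family of sets $\mathit{at}(V)$ has overlap classes of size at most $N=2^k$. We prove finiteness for all CQs with this property, over all finite vocabularies, by induction on the maximal number $d$ of variables in an atom. The case $d=0$ is clear.

By Lemma 1 it suffices to consider a single component containing variables. Its maximal sets $\mathit{at}(V)$ cover it and lie in one overlap class, so there are at most $N$ of them. Choose one variable for each, and replace the chosen variables by distinct constants from a fixed supply of $N$ new constants. Every atom loses a variable, and overlap classes do not grow. By induction the results fall into finitely many equivalence classes. If two results are equivalent, then so are the original components. ∎

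**Theorem 8.** *The class cfr is rewritable.*

*Proof.* By Lemma 3 we consider only existential rules. Let $k\ge1$ bound the number of variables in the input CQ and in each rule body. The input CQ has overlap width at most $k$. By Lemmas 4 and 7, it suffices to show that a rewriting step preserves this bound.

Let $\mathcal G$ witness the bound for $Q$. We may assume that $\mathcal G$ contains all singletons, since they cross nothing. For each untouched component we simply add its sets $\mathit{at}(V)$, which are disjoint from all other sets and number at most $k$.

If no component is touched, all variables of $\Pi$ are erased or become constants. It then suffices to discard the members of $\mathcal G$ that meet $\Pi$.

Otherwise, let $C_1,\dots,C_t$ be the touched components. If $\Pi$ is a single atom, then $t=1$. If it is not, all atoms of $\varphi(\Pi)$ are existential, so $t\le2$. Each head atom meets at most one component. We can therefore partition $\Pi$ into nonempty parts $\Pi_1,\dots,\Pi_t$ such that the universal variables of $\varphi(\Pi_i)$ lie in $C_i$. We carry out the step in three stages.

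*Merging.* Replace each $\Pi_i$ by one auxiliary atom $F_i$ containing the variables of $\Pi_i$ and the frontier variables of $C_i$. Let $\pi$ be the resulting map on atoms, and put
$$\mathcal G_1=\{\Pi\}\cup\{A\in\mathcal G: A\not\subseteq\Pi\}.$$
The set $\Pi$ is a singleton or a connected union of sets $\mathit{at}(V)$ with $V$ erased. So it is a block of $\mathcal G$. By Lemma 6, all members of $\mathcal G$ that cross $\Pi$ lie in the overlap class of some fixed $A_1\subseteq\Pi$. Send $\Pi$ to $A_1$ and every other member of $\mathcal G_1$ to itself. This embeds each overlap class of $\mathcal G_1$ in one of $\mathcal G$, so $\omega(\mathcal G_1)\le k$.

Suppose that $\pi(A)$ and $\pi(A')$ cross, for $A,A'\in\mathcal G_1$. Then $A$ and $A'$ are not nested. If they intersect, they cross. If they are disjoint, both meet $\Pi$, because their images intersect. In that case neither contains $\Pi$, and so, by the definition of $\mathcal G_1$, neither is contained in $\Pi$. Thus both cross $\Pi$. In either case $A$ and $A'$ lie in one overlap class of $\mathcal G_1$.

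Let $\mathcal G_2$ consist of the sets $\pi(A)$, for $A\in\mathcal G_1$, and all singletons. The preceding paragraph gives $\omega(\mathcal G_2)\le k$. Since $t\le2$, the image of a nonempty subset of $\Pi$ is a singleton or equals $\pi(\Pi)$. Hence $\mathcal G_2$ contains $\pi(A)$ for every $A\in\mathcal G$, and images of blocks are blocks. Each added frontier variable occurs in just one atom. So $\mathcal G_2$ witnesses the bound for the merged query.

*Unifying.* Delete the erased variables, and process the remaining equations of $\theta$ one at a time. Each nontrivial equation replaces a variable by a constant or identifies two variables of the same $F_i$. The union of two intersecting blocks is a block, so $\mathcal G_2$ remains a witness. Afterwards, the variables of $F_i$ are exactly the variables among the $\theta$-images of the frontier of $C_i$.

*Expanding.* Replace $F_i$ by the atoms of $C_i\theta$. Each of them contains all variables of $F_i$, and otherwise only fresh variables. In every member of $\mathcal G_2$, replace $F_i$ by all these atoms. This does not change which members cross. Finally, add the sets $\mathit{at}(V)$ of the at most $k$ fresh variables of $C_i\theta$. These sets lie inside $C_i\theta$, while every other member either contains $C_i\theta$ or is disjoint from it. They therefore cross only each other, and the bound is preserved. ∎

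## 4 Decidability and Classification

We now prove that the other three classes are decidable, and that no structural fragment improves on the seven.

### 4.1 Decidable Fragments

We use four published results.

- For a *fus* of existential rules, a complete UCQ-rewriting can be computed [10].
- Satisfiability is decidable for guarded negation logic, GNFO [3]. Its formulas are built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\psi$, where the atom $\alpha$ contains all free variables of $\psi$.
- For a fixed GNFO sentence, deciding whether a database entails it is in coNP [4].
- For a fixed query and fixed existential rules that are *frontier-guarded*, meaning that some body atom contains the whole frontier, entailment is in PTIME [2].

**Theorem 9.** *Entailment is decidable for each of the seven classes. For dat, pf and cg, the data complexity is in coNP, and in PTIME for rule sets without Or.*

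*Proof.* For the first four classes, apply Lemma 3 and compute rewritings for the selections. For the others, Lemma 3 reduces the PTIME claim to existential rules.

*The classes dat and pf.* Replace each existential variable by a Skolem term whose arguments are the anchors of its disjunct. This preserves entailment. If there is a countermodel, then there is one generated from $\mathcal D$ by applying the Skolemized rules. For *dat*, all Skolem symbols are nullary.

For *pf*, we claim that whenever a term is an argument of a generated fact, so are all its Skolem subterms. Consider a head atom $\gamma$ and a universal variable $X$ of $\gamma$. Choose a body atom $\alpha$ containing $X$. By induction, the Skolem subterms of the value of $X$ are values of variables of $\alpha$. These variables occur in $\gamma$, since Pr is absent. If $\gamma$ contains an existential variable, it also contains all anchors, since Ch is absent. This proves the claim, and it bounds the depth of terms by the maximal arity.

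In both cases the generated terms lie in a computable finite set, of polynomial size for fixed rules. A countermodel can thus be guessed and checked. For existential rules, the generated model can be computed in polynomial time.

*The class cg.* Divide each disjunct into *pieces*: each nonexistential atom is a piece, and all existential atoms together form one piece. The universal variables of a piece are pairwise adjacent.

Let $g$ be a new predicate whose arity $k\ge2$ bounds the number of variables in a rule. Form $\mathcal R^g$ as follows. For each piece that has universal variables, add to the body a $g$-atom containing exactly those variables. To each existential piece, add all $g$-atoms over its variables and the constants of $\mathcal R$. Form $\mathcal D^g$ by adding all $g$-facts over the constants of $\mathcal D$ and $\mathcal R$.

A countermodel for $\mathcal R,\mathcal D$ becomes one for $\mathcal R^g,\mathcal D^g$ when $g$ is made total. Conversely, consider a countermodel produced by the chase of $\mathcal R^g,\mathcal D^g$. Call two terms *neighbours* if they occur in a common fact. At each stage,

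- every term is a neighbour of every constant of $\mathcal R$, and
- every $k$-tuple of pairwise neighbours belongs to $g$.

Both properties hold initially. When a piece is added, its old terms are already pairwise neighbours, by the guard and the first property. A new tuple of pairwise neighbours therefore contains a new null and lies within the piece that created it. The $g$-atoms of that piece maintain both properties.

Thus every match of an original body satisfies the added guards, and the countermodel satisfies $\mathcal R$. The transformation therefore preserves entailment.

A rule of $\mathcal R^g$ says that there is no match of its body at which every disjunct has a failing piece. Each piece has a guard or has no free variables, so this is expressible in GNFO. Decidability and the coNP bound follow. An existential rule of $\mathcal R^g$ splits into one frontier-guarded rule per piece, which gives the PTIME bound. ∎

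### 4.2 Lower Bounds

Fix a structural fragment $\mathcal F$. We say that $\mathcal F$ *expresses* a rule $r$ if the models of $r$ are exactly the models of some finite subset of $\mathcal F$, with auxiliary predicates forgotten. Using separate auxiliary predicates, we can replace a finite set of expressed rules by a finite subset of $\mathcal F$. This preserves entailment for databases and queries that avoid those predicates.

Below, bold letters denote disjoint tuples of distinct variables, of arbitrary lengths. We write $b\langle\mathbf X\rangle$ for $b(\mathbf X,\dots,\mathbf X)$, with some fixed positive number of repetitions.

| Scheme | Rules |
|---|---|
| PROJ | $a(\mathbf X)\to b(\text{any list of variables of }\mathbf X)$ |
| PROD | $a(\mathbf X),b(\mathbf Y)\to c(\mathbf X,\mathbf Y)$ |
| INT | $a(\mathbf X),b(\mathbf X)\to c(\mathbf X)$ |
| SEMI | $a(\mathbf X,\mathbf Y),b(\mathbf Y)\to c(\mathbf X,\mathbf Y)$ |
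| CHAIN | $a(\mathbf X)\to b(\mathbf X,Z),c(Z)$ |
| LINK$_k$ | $a_1(\mathbf X_1),\dots,a_k(\mathbf X_k)\to b_1(\mathbf X_1,Z),\dots,b_k(\mathbf X_k,Z)$ |
| CHOICE | $a(\mathbf X)\to[b\langle\mathbf X\rangle,c\langle\mathbf X\rangle]$ |

Note that INT is the case of SEMI with $\mathbf X$ empty.

**Lemma 10.** *The features of $\mathcal F$ allow it to express the following schemes.*

1. *Pr gives PROJ, Cr gives PROD, and Ch gives CHAIN.*
2. *Pr and Ex give CHAIN. Together with Cr they give LINK$_2$.*
3. *If Cr is absent, L2 gives LINK$_2$ and L3 gives LINK$_3$.*
4. *Pr and Sj give SEMI.*
5. *Pr and Co give INT.*
6. *Pr, Cr and Eq give SEMI.*
7. *Or gives CHOICE.*

*Proof.* To *restrict* a rule to the witnesses of a feature, delete all other variables, head atoms and disjuncts, all constants and all unneeded repetitions. Then delete the unneeded body atoms. In each use below, their variables are contained in those of a retained body atom, so operation 3 applies. Finally, replace the remaining universal variables by tuples.

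(1) Restriction gives $a(\mathbf X,\mathbf Y)\to b(\mathbf X)$, PROD and CHAIN, respectively. For Ch, first identify the existential variables of the disjunct. Operation 1 supplies the permutations and repetitions in PROJ.

(2) Restriction of Ex gives $a(\mathbf X)\to b(\mathbf X,Z)$. Following it by a projection gives CHAIN. Preceding it by a product and following it by two projections gives LINK$_2$.

(3) Identify the existential variables, and restrict to the chosen anchors and one existential atom for each. As Cr is absent, each such atom contains only one of these anchors.

(4) By connectivity there are a frontier variable $X$, a body atom containing $X$ and some $Y$, and a body atom containing $Y$ but not $X$. Restrict to these and a head atom containing $X$. We obtain either SEMI or the scheme $a'(\mathbf U,\mathbf Y),b(\mathbf Y)\to c(\mathbf U)$. In the second case, take $|\mathbf U|=|\mathbf X|+|\mathbf Y|$ and add the projection $a(\mathbf X,\mathbf Y)\to a'(\mathbf X,\mathbf Y,\mathbf Y)$.

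(5) If Sj is present, use (4). Otherwise two body atoms contain the same frontier variable, and restriction to that variable gives INT.

(6) We first obtain INT. If Co is present, use (5). Otherwise some active component is a single atom that repeats a variable $Y$. If $Y$ is a frontier variable, restriction gives $d(\mathbf Y,\mathbf Y)\to c(\mathbf Y)$. If not, it gives $d(\mathbf X,\mathbf Y,\mathbf Y)\to c(\mathbf X)$. From $a(\mathbf X),b(\mathbf X')$, derive $d(\mathbf X,\mathbf X')$ in the first case and $d(\mathbf X,\mathbf X,\mathbf X')$ in the second, using PROD and PROJ. This expresses INT.

For SEMI, take the product of $a(\mathbf X,\mathbf Y)$ and $b(\mathbf Y')$, project to $(\mathbf X,\mathbf Y')$, and intersect with $a$.

(7) Restriction to any frontier variable, followed by operation 1, gives all rules $a(\mathbf X)\to p(\mathbf X,\dots,\mathbf X)$. Now restrict a rule with Or to the whole witnessing component and to one head atom meeting it in each of the two disjuncts. Replace every variable by a tuple of length $|\mathbf X|$. Give each body atom its own auxiliary predicate $p$, and add the corresponding rule $a(\mathbf X)\to p(\mathbf X,\dots,\mathbf X)$.

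These rules imply CHOICE. Conversely, in a model of CHOICE, interpret each $p$ by exactly the required diagonal tuples. The body is connected, so every match assigns the same tuple of $a$ to all variable tuples. Hence all the rules hold. ∎

**Lemma 11.** *If $\mathcal F$ expresses PROJ and SEMI, its data complexity is PTIME-hard. If it expresses CHOICE, its data complexity is coNP-hard. In both cases $\mathcal F$ is not rewritable.*

*Proof.* Two semijoins and projections express $t(X,Y,W),a(Y),a(W)\to a(X)$. With the query $a(X),\mathit{goal}(X)$, this is the PTIME-complete path system problem [9].

For CHOICE, take $a(X)\to[b\langle X\rangle,c\langle X\rangle]$ and the query
$$[(t(X,Y,W),b\langle X\rangle,b\langle Y\rangle,b\langle W\rangle),\ (t(X,Y,W),c\langle X\rangle,c\langle Y\rangle,c\langle W\rangle)].$$
If $a$ holds of every constant, the query fails to be entailed exactly when the constants can be 2-coloured with no monochromatic $t$-triple. This problem is NP-complete [12].

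Both queries are entailed by arbitrarily large inclusion-minimal databases. For the first, use long derivation chains. For the second, use odd cycles with edges encoded as $t(u,v,v)$. A finite UCQ-rewriting would bound the size of such databases. ∎

For undecidability, fix a deterministic Turing machine $M$ with a one-way infinite tape and an undecidable halting problem. Assume that $M$ moves its head at each step, never leaves the tape, and halts only on the first cell. Write configurations as words in which one letter also carries the state, and let $\square$ be the blank.

For an initial configuration $w=w_1\cdots w_n$, let $\mathcal D_w$ consist of $\mathit{start}(v_0)$, $\mathit{end}(v_n)$, the facts $\mathit{ok}(v_i)$ for $0\le i\le n$, and the *edges* $e_{w_i}(v_{i-1},v_i)$ for $1\le i\le n$. Both reductions extend this path by the rules
$$\mathit{end}(X)\to e_\square(X,Z),\mathit{end}(Z),\qquad \mathit{end}(X)\to\mathit{ok}(X).\tag{T}$$
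They are expressed whenever CHAIN is, since the second is obtained by restricting any rule to a frontier variable.

**Theorem 12.** *Suppose $\mathcal F$ expresses PROJ, INT and CHAIN, and also either LINK$_3$ or both LINK$_2$ and SEMI. Then entailment is undecidable for a fixed finite subset of $\mathcal F$ and a fixed CQ.*

*Proof.* Encode each move of $M$ by string rules $ab\rightsquigarrow cd$. With a new letter $f$, add $ab\rightsquigarrow fb$ whenever $a$ carries the halting state. Call a word *derivable* if it can be obtained from $w\square^j$ for some $j\ge0$. Then $M$ halts from $w$ iff some derivable word begins with $f$.

A LINK rule creates a null without comparing its inputs. We will compare them afterwards and mark the null with $\mathit{ok}$ if they agree. In this way we implement the following *checked rules*, where (C1) ranges over the string rules and (C2) over the letters:
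$$\begin{aligned}
e_a(X,Y),\mathit{ok}(Y),e_b(Y,W)&\Rightarrow e_c(X,Z),e_d(Z,W),&&\text{(C1)}\\
m(X,Y),\mathit{ok}(Y),e_a(W,X)&\Rightarrow m'(W,Z),&&\text{(C2)}\\
m'(X,Y),\mathit{ok}(Y),\mathit{ok}(X)&\Rightarrow m(X,Z).&&\text{(C3)}
\end{aligned}$$
Each has the form $\alpha,\mathit{ok}(Y),\beta\Rightarrow H$, where $\alpha$ has variables $X,Y$ and shares exactly one variable $V$ with $\beta$. Let $\beta'$ be $\beta$ with $V$ renamed to $V'$, and let $\mathbf U$ list its variables. Each checked rule gets its own auxiliary predicates.

If LINK$_3$ is available, use
$$\alpha,\mathit{ok}(Y'),\beta'\to t_1(X,Y,Z),t_2(Y',Z),t_3(\mathbf U,Z).$$
Derive each atom of $H$ by projection from $t_1$ or $t_3$. To test $V=V'$, project $t_1$ to $(V,Z)$ and $t_3$ to $(V',Z)$, intersect, and project to $Z$. Test $Y=Y'$ in the same way using $t_1$ and $t_2$. Derive $\mathit{ok}(Z)$ from the intersection of the two test results.

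If LINK$_2$ and SEMI are available instead, first filter $\alpha$ by $\mathit{ok}(Y)$. Then link the result with $\beta'$, derive $H$ as before, and test only $V=V'$.

Our rule set consists of these implementations, the rules (T), and $\mathit{end}(X)\to m(X,X)$. The query is
$$\mathit{start}(X),e_f(X,W),m(W,Y),\mathit{ok}(Y).$$

Organize the chase so that the creation of a null is immediately followed by its projections and tests. A step for a checked rule creates a null $z$ and adds the atoms of $H$, with old terms for the universal variables. Only the $t_i$-facts of this step have $z$ in their last position. Hence $z$ receives $\mathit{ok}$ exactly when the facts used form a match of the checked body, and no later step changes this. Every such match is eventually used. All $\mathit{end}$ nodes have $\mathit{ok}$.

Call a directed walk along edges *good* if all its nodes have $\mathit{ok}$ and its last node has $\mathit{end}$. Length zero is allowed.

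*Claim 1. The good walks from $v_0$ spell exactly the derivable words.*

The rules (T) supply walks for all words $w\square^j$, and (C1) performs any string rule on a good walk. For the converse, use induction on the chase. Initially the only good walk from $v_0$ spells $w$. A step for (T) can only append a blank to an existing good walk. After a step for (C1), a new good walk must pass through the new null $z$, which therefore has $\mathit{ok}$. So every passage $e_c(x,z),e_d(z,x')$ can be replaced by an older passage $e_a(x,y),e_b(y,x')$ with $\mathit{ok}(y)$. This gives an older good walk, from whose word the new word is obtained by string rules. Other steps create no edges.

*Claim 2. There is a good walk from $x$ iff $m(x,y),\mathit{ok}(y)$ holds for some $y$.*

From left to right, use induction on the length of the walk. An $\mathit{end}$ node has $m(x,x)$, and (C2) followed by (C3) moves back along one edge. From right to left, use induction on the chase. Unless $x=y$ is an $\mathit{end}$ node, $y$ was created by a match of (C3). Hence $\mathit{ok}(x)$, $m'(x,y')$ and $\mathit{ok}(y')$ held earlier, for some $y'$. In turn, $y'$ was created by a match of (C2). That match provides an edge from $x$ to a node which, by induction, starts a good walk.

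By the two claims, the query is entailed from $\mathcal D_w$ iff a derivable word begins with $f$. ∎

**Theorem 13.** *Suppose $\mathcal F$ expresses CHOICE and CHAIN, and also PROD or LINK$_2$. Then entailment is undecidable for a fixed finite subset of $\mathcal F$ and a fixed UCQ.*

*Proof.* The rules (T) extend $\mathcal D_w$ to an infinite path $P_w$ that spells $w\square\square\cdots$ and has $\mathit{ok}$ on all its nodes.

The computation table of $M$ is defined over $P_w$ by a fixed Datalog program $\Delta$ with binary derived predicates. The fact $p_a(x,y)$ says that cell $x$ holds letter $a$ at time $y$. The first row is read from the edges, and every later entry is determined by at most three entries of the preceding row. The edges give the successor relation on both axes, and $\mathit{start}$ marks the first cell and the first time. Add $p_a(X,Y)\to\mathit{halt}(X,Y)$ for the halting letters $a$. Then $\Delta$ derives a $\mathit{halt}$-fact iff $M$ halts.

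We guess the derived relations and let the query check them. If PROD is available, add to (T) the rule $\mathit{ok}(X),\mathit{ok}(Y)\to s(X,Y)$. For each derived predicate $p$, add
$$s(X,Y)\to[b_p\langle X,Y\rangle,c_p\langle X,Y\rangle].$$
Write $p^+(X,Y)$ and $p^-(X,Y)$ for the two alternatives.

If LINK$_2$ is available instead, use $\mathit{ok}(X),\mathit{ok}(Y)\to s(X,Z),s'(Y,Z)$ with the same choice rules. Then $p^+(X,Y)$ abbreviates $\exists Z\,(b_p\langle X,Z\rangle\wedge s'(Y,Z))$, and $p^-$ is defined likewise from $c_p$.

The query has the disjunct $\mathit{halt}^+(X,Y)$ and one further disjunct for each rule of $\Delta$. The latter consists of the body of the rule with each derived predicate $p$ replaced by $p^+$, together with its head with the predicate $p$ replaced by $p^-$.

Every model contains a homomorphic image of $P_w$ on which each pair satisfies $p^+$ or $p^-$. If none of the disjuncts for the rules of $\Delta$ holds, induction on derivations shows that $p^+$ holds at the image of every derived $p$-fact. So the query is entailed when $M$ halts.

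If $M$ does not halt, take $P_w$ itself, with a separate witness $Z$ for each pair if needed. Choose only $p^+$ for the derived facts and only $p^-$ for all other pairs. This is a countermodel. ∎

### 4.3 The Classification

**Theorem 14.** *Let $\mathcal F$ be a structural fragment of equality-free disjunctive existential rules.*

1. *If $\mathcal F$ is contained in cdr, clr, cjl or cfr, then it is rewritable and entailment is decidable.*
2. *If $\mathcal F$ is contained in none of these four but in dat, pf or cg, then entailment is decidable and $\mathcal F$ is not rewritable. The data complexity is coNP-complete if $\mathcal F$ has Or, and PTIME-complete otherwise.*
3. *If $\mathcal F$ is contained in none of the seven classes, then entailment is undecidable for a fixed finite subset of $\mathcal F$ and a fixed UCQ.*

*Consequently, the first four classes are exactly the maximal rewritable structural fragments, and the seven classes are exactly the maximal decidable ones.*

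*Proof.* Part 1 follows from Theorems 5, 8 and 9. For the other parts, recall that $\mathcal F$ fails to lie in one of the classes exactly when it has a feature forbidden there. We use Lemma 10 throughout.

For part 2, the upper bounds are in Theorem 9. If $\mathcal F$ has Or, it expresses CHOICE and Lemma 11 applies. Otherwise it has Pr, since it is not in *cdr*, and Eq, since it is not in *cjl*. It also has Sj, Cr or L3, since it is not in *cfr*. Now L3 implies Ex and L2, which together with Pr would exclude *dat*, *cg* and *pf*. So $\mathcal F$ has Sj or Cr. It therefore expresses PROJ and SEMI, and Lemma 11 applies.

For part 3, $\mathcal F$ has Ex, one of Pr and Ch, and one of Cr and L2. Hence it expresses CHAIN, and also PROD or LINK$_2$. If it has Or, Theorem 13 applies. Otherwise it has Pr and Eq as before, so it expresses PROJ. Two cases remain.

- If $\mathcal F$ has Cr, it expresses SEMI, INT and LINK$_2$.
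- If $\mathcal F$ does not have Cr, it expresses LINK$_2$. As it is not in *clr*, it has Co and expresses INT. As it is not in *cfr*, it has Sj or L3 and expresses SEMI or LINK$_3$.

In both cases Theorem 12 applies.

An undecidable fixed entailment problem has no UCQ-rewriting. The final statement now follows from Lemma 2. ∎

## 5 Discussion

The classification shows where the use of connected components stops. It extends linear rules to *clr*, but the same extension of multi-linear rules is undecidable. Indeed, the LINK$_3$ construction in Theorem 12 uses only connected linear rules and intersections of unary or binary relations. The class *cfr* marks the exact limit. In the presence of projection and intersection, an existential variable can link two components without destroying rewritability, while linking three gives undecidability.

Membership in each of the seven classes can be tested in polynomial time. The positive results also apply to queries with universally quantified negation, through their translation into rules in [13]. A finite UCQ-rewriting exists whenever the ontology and the translated queries together lie in one of the four rewritable classes.

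The lower bounds concern fragments, and an individual rule set outside the seven classes may well be a *fus*. They also depend on Definition 1. Conditions that count variables, such as frontier-one or bounded arity, are not structural. Neither are conditions that follow predicates from rule to rule, such as stickiness and acyclicity. We do not classify those conditions.

## 6 Conclusion

We have determined the rewritability, decidability and data complexity of UCQ entailment for every structural fragment of equality-free disjunctive existential rules. There are four maximal rewritable fragments and seven maximal decidable ones. With disconnected disjunction, the two classes of Matos Alfonso and Stamou belong to both lists, as do the connected frontier restricted rules introduced here. Any criterion for decidability that is not subsumed by one of the seven classes must give up a closure property of Definition 1 or examine several rules together.
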